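# A Phase Transition in the False Rejections of the $L_1(\mathbb R^d)$ Test of Symmetry Based on Kernel Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f_n$ be the kernel estimator of a continuous symmetric density $f$ on $\mathbb R^d$ vanishing at infinity. The kernel is bounded, even, nonnegative and compactly supported, and the bandwidths satisfy $a_n\to0$ and $na_n^d/\ln n\to\infty$. We condition on rejection by the sign-flip test based on $\|f_n(\cdot)-f_n(-\cdot)\|_1$ at level $e^{-\ell_n}$, $1\le\ell_n\le n$, and study the normalized Kolmogorov–Smirnov statistic for symmetry. For $d\ge2$, this statistic stays bounded in probability if $\|f\|_\infty a_n^d\ell_n$ is below one constant, and has order $\sqrt{\ell_n}$ if $\|f\|_\infty a_n^d\ell_n$ is above another. Both constants depend only on $d$ and the kernel. For $d=1$, the order $\sqrt{\ell_n}$ sets in only when $\|f\|_\infty a_n\ell_n$ is of order $\ln(1/a_n)$.

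**Keywords:** symmetry test; kernel density estimator; conditional limit theorem; symmetry breaking; Peierls argument

**2020 Mathematics Subject Classification:** 60F10; 62G07; 62G10; 82B26

## §1. Introduction and Main Results

Suppose that $X_1,X_2,\ldots$ are independent observations from a density $f$ on $\mathbb R^d$, and that $\mu_n$ is the empirical measure of the first $n$ of them. For a kernel $K$ and bandwidths $a_n$, put $K_a(x)=a^{-d}K(x/a)$ and $f_n=K_{a_n}*\mu_n$. The hypothesis $f(x)=f(-x)$ can be tested with either of the statistics

$$T_n=\|f_n(\cdot)-f_n(-\cdot)\|_1,\qquad M_n=\sup_B|\mu_n(B)-\mu_n(-B)|,$$

where $B$ runs over the boxes with sides parallel to the axes. The second statistic is of Kolmogorov–Smirnov type.

Deviation probabilities and efficiencies of tests of symmetry built on density estimators were studied by Osmoukhina [1], Berrahou and Louani [2], and He and Gao [3]. For the $L_1$ error of $f_n$, Louani [4] obtained large deviations, Gao [5] moderate deviations, and Giné, Mason and Zaitsev [6] and Zaitsev [7] normal approximations. Following [5], Xu, Ding and Zhou [8] showed that under the hypothesis, for $\sqrt n\ll b_n\ll n$ and suitable $f$ and even $K$,

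$$\frac n{b_n^2}\ln\mathsf P\Big(T_n>\frac{\lambda b_n}n\Big)\to-\frac{\lambda^2}8\qquad\text{provided that}\qquad \text{(BC)}\quad\frac{b_n^2a_n^d}n\to\infty. \tag{1}$$

They also showed that (BC) is necessary when $K$ is bounded and $f$ and $K$ have compact support.

The lower bound in (1) is obtained by moving mass to a fixed set $A$ from its mirror image $-A$. We ask whether false rejections really occur in this way: *given that $T_n$ rejects a true hypothesis, is the sample asymmetric on a macroscopic scale, so that $M_n$ is large too?* The rate function in [8] cannot decide this. Every partition of $\mathbb R^d$ into $A$ and $-A$ has the same cost, however finely the two sets are interlaced. To our knowledge the question has not been studied. We find a phase transition, which for $d\ge2$ lies at the scale where (BC) just fails.

Our conditions are as follows.

(A1) $f$ is continuous, $f(-x)=f(x)$, and $f(x)\to0$ as $|x|\to\infty$.

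(A2) $K$ is a bounded even probability density which vanishes outside $[-1,1]^d$.

(A3) $a_n\to0$ and $na_n^d/\ln n\to\infty$.

Since $f$ is unknown, we calibrate $T_n$ by sign flips. Let $1\le\ell_n\le n$, and let $t_n^*$ be an upper $e^{-\ell_n}$-quantile of the $2^n$ numbers $T_n(\pm X_1,\ldots,\pm X_n)$. The test rejects if $T_n>t_n^*$, and it randomizes when $T_n=t_n^*$ so that its conditional level is exactly $e^{-\ell_n}$. Denote the event of rejection by $R_n$, and put

$$\beta_n=\|f\|_\infty\,a_n^d\,\ell_n .$$

**Theorem 1** Assume (A1)–(A3). There is $\beta_->0$, depending only on $d$ and $K$, such that

(i) if $\beta_n\le\beta_-$ for all large $n$, then $\sqrt nM_n$ is tight under $\mathsf P(\,\cdot\mid R_n)$;

(ii) if $\beta_n\to0$, then $\sqrt nM_n$ has the same limit law under $\mathsf P(\,\cdot\mid R_n)$ as under $\mathsf P$.

**Theorem 2** Assume (A1)–(A3) and $d\ge2$. There is $\beta_+<\infty$, depending only on $d$ and $K$, such that if $\beta_n\ge\beta_+$ for all large $n$, then

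$$\mathsf P\big(c_*\sqrt{\ell_n}\le\sqrt nM_n\le C_*\sqrt{\ell_n}\ \big|\ R_n\big)\to1. \tag{2}$$

Here $c_*>0$ depends on $f$ and $K$, and $C_*$ depends only on $d$.

**Remark 3** At the speed $\ell_n\asymp b_n^2/n$, condition (BC) reads $\beta_n\to\infty$. Theorems 1 and 2 show that the change happens while $\beta_n$ is still bounded: multiplying $\ell_n$ by a constant takes $\sqrt nM_n$ from order $1$ to order $a_n^{-d/2}$. The conditional law is invariant under reflection of the whole sample, so the symmetry is broken spontaneously.

The following heuristic guides the proofs. The statistic $T_n$ is the maximum of $2\int K_{a_n}*\sigma\,d\mu_n$ over odd functions $\sigma=\pm1$. Exponential tilting gives $\sigma$ a weight of about $\exp\{\mathrm{const}\cdot\ell_n\int(K_{a_n}*\sigma)^2f\}$. This is the weight of a ferromagnet with range $a_n$ and inverse temperature of order $\beta_n$. For alignment caused by conditioning in a different model, see Pei [9].

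On the line, (BC) is not enough to produce macroscopic asymmetry of order $\sqrt{\ell_n/n}$.

**Theorem 4** Assume (A1)–(A3) and $d=1$. There are $0<\beta'_-<\beta'_+<\infty$, depending only on $K$, such that

(i) if $\beta_n\le\beta'_-\ln(1/a_n)$ for all large $n$, then $\ell_n^{-1/3}\sqrt nM_n$ is tight under $\mathsf P(\,\cdot\mid R_n)$;

(ii) if $\beta_n\ge\beta'_+\ln(1/a_n)$ for all large $n$, then (2) holds.

Nonrandom critical values, as in (1), are covered under two further restrictions.

**Corollary 5** Assume (A1)–(A3), and let $f$ have compact support. Let $t_n$ be constants with $\mathsf P(T_n>t_n)=e^{-\ell_n}$, where $1\le\ell_n=o(na_n^d)$. Then Theorems 1, 2 and 4 hold for $R_n=\{T_n>t_n\}$, with constants which may now depend on $f$.

**Remark 6** The transitions are located up to constant factors. We do not prove that there is a single critical value.

## §2. Proof of Theorem 1

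We first fix the observations up to sign; the later sections use this reduction too. We then show that a Laplace transform has no zeros near the origin, by the induction of Dobrushin [10]. Passing from such a statement to a normal approximation is a classical step (cf. [11]).

Throughout, $c$ and $C$ denote positive constants depending only on $d$ and $K$, and inequalities are asserted for large $n$. We drop the index $n$ from $a_n,\ell_n,\beta_n$ and put

$$N=2\|f\|_\infty na^d,\qquad\text{so that}\qquad \ell N/n=2\beta .$$

Distances in $\mathbb R^d$ are in the maximum norm, and $|v|$ is the Euclidean norm of $v\in\mathbb R^n$.

**Reduction to a fixed design.** Write $X_i=\varepsilon_iY_i$ with $Y_i\in\mathbb R^d_+=\{x:x_1>0\}$. The signs $\varepsilon_i$ are independent, uniform, and independent of the *design* $Y=(Y_1,\ldots,Y_n)$. Put

$$k_i(x)=K_a(x-Y_i)-K_a(x+Y_i),\qquad H(w)=\int_{\mathbb R^d_+}\Big|\sum_iw_ik_i(x)\Big|dx,\qquad H=H(\varepsilon).$$

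Then $T_n=2H/n$. Since $\int_{\mathbb R^d_+}|k_i|\le1$, flipping one sign changes $H$ by at most $2$.

Call a sequence of designs *regular* if, for each fixed $p\in\mathbb N$, no point lies on a face of the grid $(a/p)\mathbb Z^d$ and the histogram on this grid converges to $2f$ uniformly on $\mathbb R^d_+$. Our designs are almost surely regular. Indeed, by Bernstein's inequality, the count in a grid cube differs from its mean by more than $xna^d$ with probability at most $2e^{-c'na^d}$, where $c'=c'(x,f)>0$. At most $n^4$ cubes have probability at least $n^{-4}$. With probability at least $1-n^{-2}$, none of the other cubes holds two points. Now use (A3), the Borel–Cantelli lemma and the uniform continuity of $f$.

From here to the end of §4 we fix a regular sequence of designs, and $\mathsf P$ denotes the uniform law of $\varepsilon$. The test rejects with probability $\varphi(H)$, where $\varphi=0$ on $(-\infty,u)$, $\varphi=1$ on $(u,\infty)$ and $\varphi(u)\in[0,1]$. Set

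$$\alpha=\mathsf E\varphi(H),\qquad d\widehat{\mathsf P}=\alpha^{-1}\varphi(H)\,d\mathsf P .$$

For the sign-flip test $\alpha=e^{-\ell}$, so $R_n$ is independent of $Y$. By Fatou's lemma and bounded convergence, it suffices to prove the theorems for $\widehat{\mathsf P}$, with constants and limits that do not depend on the designs.

A *cell* is a closed cube of the grid $a\mathbb Z^d$ in the closure of $\mathbb R^d_+$. Two sets *touch* if they intersect. For a cell $I$, let $n_I$ be the number of points $Y_i$ in $I$, and let $\nu_I$ be the number in cells touching $I\cup(-I)$. Then

$$n_I\le2N,\qquad \nu_I\le CN,\qquad \sum_I\nu_I\le Cn .$$

Restricting the integral to $I$ gives $H=\sum_IH_I$, where $H_I$ depends only on those $\nu_I$ signs. We write $S_\Delta=\sum_{Y_i\in\Delta}\varepsilon_i$. The law with density proportional to $e^{tH+\langle v,\varepsilon\rangle}$ is denoted by $\mathsf P_{t,v}$; note that $\mathsf P_{0,v}$ is a product law.

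We use three standard estimates. First, if flipping $\varepsilon_i$ changes a function $F$ by at most $2\rho_i$, then under every product law (McDiarmid [12])

$$\ln\mathsf Ee^{t(F-\mathsf EF)}\le\tfrac12t^2\sum_i\rho_i^2. \tag{3}$$

Under the uniform law the right side may be replaced by $\sum_i\ln\cosh(t\rho_i)$. This is because the $i$-th martingale difference is $\varepsilon_i$ times a predictable factor of modulus at most $\rho_i$.

Second, let $\Lambda$ index the points in $q$ cells, and let $w_\Lambda$ be the vector $w$ with its other coordinates set to zero. Since $|k_i|\le Ca^{-d}$, the Cauchy–Schwarz inequality gives, under every product law with mean $\bar\varepsilon$,

$$\mathsf EH_I(\varepsilon-\bar\varepsilon)\le C\sqrt{\nu_I},\qquad \mathsf EH\big((\varepsilon-\bar\varepsilon)_\Lambda\big)\le Cq\sqrt N. \tag{4}$$

Third, $\sqrt nM_n=\sup_B|\langle v^B,\varepsilon\rangle|$, where $v_i^B=n^{-1/2}[1_B(Y_i)-1_B(-Y_i)]$. Boxes form a Vapnik–Chervonenkis class, so the vectors $v^B$ are covered by $(C/x)^C$ balls of radius $x\le1$. Suppose that some law of $\varepsilon$ satisfies $\mathsf Ee^{\langle v,\varepsilon\rangle}\le Ce^{D|v|^2}$ for all $v$. Dudley's chaining bound [13, §2.2 and §2.6] then gives, under that law and for $x>0$,

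$$\mathsf P(\sqrt nM_n>x\sqrt D)\le Ce^{-cx^2},\qquad \mathsf E\sup_{|v^B-v^{B'}|\le x}|\langle v^B-v^{B'},\varepsilon\rangle|\le C\sqrt{Dx}. \tag{5}$$

**Proof of Theorem 1** Part (i) follows from (5) and the first assertion of Lemma 7 below.

For (ii), regularity and Scheffé's lemma show that the empirical measure of the design converges weakly to $2f\,dx$ on $\mathbb R^d_+$. The limit is absolutely continuous, so the convergence is uniform over boxes. Hence

$$\langle v^B,v^{B'}\rangle\to\int(1_B-1_{-B})(1_{B'}-1_{-B'})f\,dx\quad\text{uniformly in }B,B'.$$

By the second assertion of Lemma 7, the process $B\mapsto\langle v^B,\varepsilon\rangle$ has the same Gaussian finite-dimensional limits under $\widehat{\mathsf P}$ and $\mathsf P$. By (5), it is asymptotically equicontinuous under both laws. Its supremum norm therefore has the same limit law under both. □

**Lemma 7** Let $\alpha\ge e^{-\ell}$. There is $\beta_->0$, depending only on $d$ and $K$, such that for $\beta\le\beta_-$,

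$$\widehat{\mathsf E}e^{\langle v,\varepsilon\rangle}\le Ce^{C|v|^2}\quad\text{for all }v\in\mathbb R^n .$$

If $\beta\to0$, then $\widehat{\mathsf E}e^{\langle v,\varepsilon\rangle}/\prod_i\cosh v_i\to1$ uniformly for bounded $|v|$.

The proof needs one more lemma. A dependency graph for a family of random variables is a graph on the indices such that any two disjoint subfamilies with no edge between them are independent.

**Lemma 8** Let $(\xi_j)_{j\in J}$ be finitely many bounded random variables with a dependency graph of degree at most $D$, where $D\ge1$. Suppose that $\mathsf Ee^{t\xi_j}\le e^{t^2/2}$ for all real $t$. There is $r=r(D)>0$ such that, for complex $z_j$ with $\max|z_j|\le r$, the function $Z(z)=\mathsf E\exp\sum z_j\xi_j$ does not vanish and the Hessian of $\ln Z$ has operator norm at most $r^{-2}$.

**Proof** Let $\max|z_j|\le3r$. Put $\psi_j=e^{z_j\xi_j}-1$ and $Z_A=\mathsf E\prod_{j\in A}(1+\psi_j)$. Colour the graph with $D+1$ colours. Hölder's inequality gives

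$$\mathsf E\prod_{j\in B}|\psi_j|\le\prod_{j\in B}\|\psi_j\|_{D+1}\le\rho^{|B|},$$

where $\rho=\rho(r,D)\to0$ as $r\to0$.

We show by induction on $|A|$ that $Z_{A\setminus j}\ne0$ and $|Z_A/Z_{A\setminus j}-1|\le1/2$ for $j\in A$. Expanding the product and separating the connected component of $j$ gives

$$Z_A-Z_{A\setminus j}=\sum_{j\in B\subset A,\ B\text{ connected}}Z_{A\setminus\bar B}\ \mathsf E\prod_{k\in B}\psi_k ,$$

where $\bar B$ consists of $B$ and its neighbours. By the induction hypothesis, $Z_{A\setminus j}\neq0$ and $|Z_{A\setminus\bar B}|\le2^{(D+1)|B|}|Z_{A\setminus j}|$. At most $D^{2k}$ connected sets of size $k$ contain $j$. The induction is complete once $r$ is so small that $\sum_{k\ge1}(D^22^{D+1}\rho)^k\le1/2$.

Now $\partial_j\ln Z=\partial_j\ln(Z_J/Z_{J\setminus j})$, and the last logarithm has modulus less than $1$. Cauchy's estimate gives $|\partial_j\ln Z|\le1/r$ on the polydisc of radius $2r$. Apply it again, in an arbitrary direction whose coordinates have modulus one. This gives $\sum_k|\partial_k\partial_j\ln Z|\le r^{-2}$ on the polydisc of radius $r$. Schur's test finishes the proof. □

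**Proof of Lemma 7** *Step 1: the variance of $H$.* Let $\Delta$ be a finite union of cells at distance at least $a$ from $\partial\mathbb R^d_+$. For $Y_i\in\Delta$, the restriction of $k_i$ to $\mathbb R^d_+$ has integral $1$ and is supported by the cells touching $\Delta$. Jensen's inequality and (4) give

$$\mathsf E[H\mid\varepsilon_i:Y_i\in\Delta]-\mathsf EH\ \ge\ |S_\Delta|-C\sum_{I\text{ touching }\Delta}\sqrt{\nu_I}. \tag{6}$$

Fix a compact set $\Omega\subset\mathbb R^d_+\cap\{f>0\}$ with $\int_\Omega2f>1/2$, and let $\Delta_0$ be the union of the cells touching it. By regularity, $\Delta_0$ holds at least $n/2$ points. Moreover, uniformly over the cells $I\subset\Delta_0$, we have $n_I\to\infty$ and $\nu_{I'}\le Cn_I$ for $I'$ touching $I$. Bessel's inequality, (6) with $\Delta=I$, and the central limit theorem yield

$$\operatorname{Var}H\ge\sum_{I\subset\Delta_0}\mathsf E\big(|S_I|-C\sqrt{n_I}\big)_+^2\ge cn. \tag{7}$$

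*Step 2: analytic bounds.* Put $\Psi(z,v)=\ln\mathsf Ee^{zH+\langle v,\varepsilon\rangle}$ and $\Psi(z)=\Psi(z,0)$. Given real vectors $v$ and $w$, apply Lemma 8 under $\mathsf P_{0,v}$ to the centred versions of the variables

$$H_I/\sqrt{\nu_I}\qquad\text{and}\qquad\sum_{Y_i\in I}w_i\varepsilon_i\Big/\Big(\sum_{Y_i\in I}w_i^2\Big)^{1/2},$$

omitting those with zero denominator. Its hypotheses hold by (3), with $D=D(d)$. So $\Psi(z,v)$ is defined for complex $|z|\le cN^{-1/2}$ and all real $v$, and there

$$|\partial_z^2\Psi(z,v)|\le Cn,\qquad \big|\partial_s^2\Psi(z,v+sw)|_{s=0}\big|\le C|w|^2 .$$

Since $H(-\varepsilon)=H(\varepsilon)$, the function $\Psi(z,\cdot)$ is even. Hence $G(z)=\Psi(z,v)-\Psi(z)$ satisfies $|G(z)|\le C|v|^2$. By Cauchy's estimates and (7), there is $z_1=cN^{-1/2}$ such that for $|z|\le2z_1$ and $0\le t\le z_1$,

$$|G^{(j)}(z)|\le C|v|^2N^{j/2}\ \ (0\le j\le3),\qquad|\Psi'''(z)|\le Cn\sqrt N,\qquad cn\le\Psi''(t)\le Cn. \tag{8}$$

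*Step 3: the tilt.* If $t\in[0,z_1]$ and $\Psi'(t)\le u$, Chernoff's bound gives

$$\ell\ge tu-\Psi(t)\ge t\Psi'(t)-\Psi(t)\ge cnt^2,$$

that is, $t^2N\le C\beta$. For small $\beta_-$ this excludes $t=z_1$. Let $\theta$ be the least $t\in[0,z_1]$ with $\Psi'(t)\ge u$. Then $\theta^2N\le C\beta$, and $\Psi'(\theta)=u$ if $\theta>0$. With $\varphi_\theta(x)=e^{-\theta(x-u)}\varphi(x)$ and $J_v=\mathsf E_{\theta,v}\varphi_\theta(H)$, we have

$$\widehat{\mathsf E}e^{\langle v,\varepsilon\rangle}=e^{G(\theta)}J_v/J_0. \tag{9}$$

Put $\kappa=\sqrt{N/n}$, which tends to $0$, and $\omega=(1+\theta\sqrt n)^{-1}$. Then $\kappa/\omega\le\kappa+C\sqrt\beta$.

Let $|v|\le c_1/\kappa$, where $c_1$ is a small constant. By (8), the variance of $H$ under $\mathsf P_{\theta,v}$ lies between $cn$ and $Cn$. Also by (8), its standardized characteristic function is $\exp\{-x^2/2+O(\kappa|x|^3)\}$ for $|x|\le c/\kappa$. By Esseen's smoothing inequality [14, XVI.3], its distribution function is within $C\kappa$ of the normal one with the same mean and variance.

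Let $J_v^*$ be the integral of $\varphi_\theta$ against this normal law. The superlevel sets of $\varphi_\theta$ are intervals and $0\le\varphi_\theta\le1$, so $|J_v-J_v^*|\le C\kappa$. The normal density is at most $Cn^{-1/2}$, so $J_v^*\le C\omega$. The choice of $\theta$ gives $J_0^*\ge c\omega$. For small $\beta_-$ we conclude that $\kappa\le\omega$, $J_0\ge c\omega$ and $J_v/J_0\le C$.

If instead $|v|>c_1/\kappa$, then $J_v/J_0\le C/\omega\le C/\kappa\le Ce^{|v|^2}$. In both cases (9) gives the first assertion.

Finally, let $\beta\to0$ with $|v|$ bounded. By (8), the normal laws corresponding to $v$ and to $0$ differ by $o(\sqrt n)$ in mean and by $o(n)$ in variance. Their densities therefore differ by $o(1)$ in $L_1$ and by $o(n^{-1/2})$ uniformly, so $J_v^*-J_0^*=o(\omega)$. As $\kappa=o(\omega)$, we get $J_v/J_0\to1$. Also $G(\theta)-G(0)=O(\theta\sqrt N)\to0$, and $e^{G(0)}=\prod_i\cosh v_i$. □

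## §3. Proof of Theorem 2

The method is the contour argument of Peierls [15], in a coarse-grained form resembling that used for Kac–Ising models by Cassandro and Presutti [16] and Bovier and Zahradník [17]. Our measure is defined by conditioning and is not a Gibbs measure. An isoperimetric inequality of Talagrand [18] supplies a one-sided substitute for the Gibbs weight, and Lemma 10 shows that this is enough.

**Proof of Theorem 2** Here $\ell\to\infty$. By (5) for the uniform law,

$$\widehat{\mathsf P}(\sqrt nM_n>C_*\sqrt\ell)\le Ce^{\ell-cC_*^2\ell}\to0$$

for a large $C_*=C_*(d)$. The lower bound in (2) is contained in the next lemma. □

**Lemma 9** Let $0<\alpha\le e^{-\ell}$ and $1\le\ell\le n$. There are $\beta_+$ and $\beta'_+$, depending only on $d$ and $K$, and $c_*>0$, depending also on $f$, with the following property. If $d\ge2$ and $\beta\ge\beta_+$, or if $d=1$ and $\beta\ge\beta'_+\ln(1/a)$, then $\widehat{\mathsf P}(\sqrt nM_n\ge c_*\sqrt\ell)\to1$.

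We prepare the proof, keeping these hypotheses on $\alpha$ and $\ell$. For $A\subset\{\pm1\}^n$, let $h_A(\varepsilon)$ be the number of neighbours of $\varepsilon$ outside $A$ if $\varepsilon\in A$, and $0$ otherwise. By [18, Theorem 1.1], there is a universal $c_0\in(0,1]$ such that

$$\mathsf E\sqrt{h_A}\ge c_0\,\mathsf P(A)\sqrt{\ln(1/\mathsf P(A))}\qquad\text{whenever }0<\mathsf P(A)\le1/2 .$$

In this section put

$$\theta=\tfrac14c_0\sqrt{\ell/n}\le\tfrac14,\qquad\text{so that}\qquad\theta^2N=c_0^2\beta/8 .$$

Take $A=\{H>x\}$ with $x\ge u$. Then $\mathsf P(A)\le e^{-\ell}$, $h_A\le n$, and $h_A=0$ on $\{H>x+2\}$. Hence $\mathsf P(H>x+2)\le(1-4\theta)\mathsf P(H>x)$. By iteration, $\mathsf P(H>u+y)\le\alpha e^{1-2\theta y}$ for $y\ge0$. For the nondecreasing function $e_\theta(x)=e^{\theta x}1_{\{x>0\}}$, integration now gives

$$\mathsf E\,e_\theta(H-u)\le(1+e)\alpha\le4\alpha. \tag{10}$$

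Let $\mathscr S$ be the set of measurable functions $\sigma:\mathbb R^d_+\to[-1,1]$, and put

$$g^\sigma(y)=\int_{\mathbb R^d_+}\sigma(x)[K_a(x-y)-K_a(x+y)]\,dx,\qquad g_i^\sigma=g^\sigma(Y_i)\in[-1,1].$$

Then $H(w)=\max_{\sigma\in\mathscr S}\sum_iw_ig_i^\sigma$. For $w=\varepsilon$ the maximum is attained at $\sigma_\varepsilon=\operatorname{sgn}\sum_i\varepsilon_ik_i$.

For $t>0$ let $\lambda_t(x)=\ln\cosh(tx)/(t\tanh t)$. By the concavity of $\tanh$ on $[0,\infty)$,

$$x\le\lambda_t'(x)\le1\ \text{ on }[0,1],\qquad\lambda_t(1)\ge\tfrac12,\qquad\lambda_t(2)\le\tfrac52. \tag{11}$$

The next lemma says that $\sigma_\varepsilon$ is unlikely to lie in a family whose members can all be improved by a local change combined with sign flips.

**Lemma 10** Let $\Lambda$ index the points in $q\ge1$ cells, and let $b>0$ and $\emptyset\ne\Sigma\subset\mathscr S$. Fix $\eta_i\in\{\pm1\}$ for $i\notin\Lambda$, and fix $\gamma_i\in[-1,1]$, $\zeta_i\in\mathbb R$, $\rho_i\ge0$ for $i\in\Lambda$. Suppose that to each $\sigma\in\Sigma$ corresponds some $\sigma'\in\mathscr S$ with

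$$g_i^{\sigma'}=\eta_ig_i^\sigma\ \ (i\notin\Lambda),\qquad \gamma_ig_i^{\sigma'}\ge\gamma_i^2\ \text{ and }\ |g_i^\sigma-\zeta_i|\le\rho_i\ \ (i\in\Lambda), \tag{12}$$

and that

$$\sum_{i\in\Lambda}[\lambda_t(|\gamma_i|)-\lambda_t(\rho_i)]\ge bqN\quad\text{for all }t>0. \tag{13}$$

If $b\theta\sqrt N$ exceeds a constant depending only on $d$ and $K$, then

$$\widehat{\mathsf P}\Big(\sigma_\varepsilon\in\Sigma,\ \sum_{i\in\Lambda}\zeta_i\varepsilon_i\le\tfrac14b\theta qN\Big)\le8\exp\big(-\tfrac14b\theta^2Nq\big).$$

**Proof** Put $y=b\theta qN/4$ and $r=C_1q\sqrt N$. By (4), we can choose $C_1$ so that, under every product law, both $H((\varepsilon-\bar\varepsilon)_\Lambda)$ and $|\sum_\Lambda\gamma_i(\varepsilon_i-\bar\varepsilon_i)|$ have mean at most $r/4$. We require $b\theta\sqrt N\ge12C_1$, which means $y\ge3r$. Define

$$O=\sup_{\sigma\in\Sigma}\sum_{i\notin\Lambda}\varepsilon_ig_i^\sigma,\qquad F=y+\sup_{\sigma\in\Sigma}\sum_{i\in\Lambda}\varepsilon_i(g_i^\sigma-\zeta_i),\qquad F'=\inf_{\sigma\in\Sigma}\sum_{i\in\Lambda}\varepsilon_ig_i^{\sigma'}.$$

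On the event in the statement, $H\le F+O$. Let $\varepsilon'$ be obtained from $\varepsilon$ by multiplying $\varepsilon_i$ by $\eta_i$ for $i\notin\Lambda$. Then $\varepsilon'$ is uniform, and $H(\varepsilon')\ge F'+O$ by (12). We claim that

$$\mathsf P(F\ge z)\le2e^{-\theta y}\,\mathsf E\,e_\theta(F'-z)\quad\text{for all real }z. \tag{14}$$

Since $O$ is independent of $(F,F')$, (14) and (10) give

$$\mathsf P(F+O\ge u)\le2e^{-\theta y}\,\mathsf E\,e_\theta(H(\varepsilon')-u)\le8\alpha e^{-\theta y},$$

which proves the lemma.

To prove (14), let $\Phi(t)=\sum_\Lambda\ln\cosh(t\gamma_i)$. We have $\mathsf EF\le y+r$, and $\tanh t\ge3\theta/4$ for $t\ge\theta$. The uniform version of (3), together with (13), gives

$$\ln\mathsf Ee^{tF}\le t(y+r)+\Phi(t)-3ty\le\Phi(t)-t(y+2r),\qquad t\ge\theta. \tag{15}$$

We may assume $\mathsf P(F\ge z)>0$. Letting $t\to\infty$ in (15) shows that $z+r<\sum_\Lambda|\gamma_i|=\Phi'(\infty)$. Take the least $t\ge\theta$ with $\Phi'(t)\ge z+r$. Either $t=\theta$ or $\Phi'(t)=z+r$, so in both cases

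$$\theta(\Phi'(t)-r-z)=t(\Phi'(t)-r-z).$$

Consider the product law with density $\exp\{t\sum_\Lambda\gamma_i\varepsilon_i-\Phi(t)\}$. Its means on $\Lambda$ are $\bar\varepsilon_i=\tanh(t\gamma_i)$. By (12), $\sum_\Lambda\bar\varepsilon_ig_i^{\sigma'}\ge\sum_\Lambda\bar\varepsilon_i\gamma_i=\Phi'(t)$, so $F'\ge\Phi'(t)-H((\varepsilon-\bar\varepsilon)_\Lambda)$. By Markov's inequality, this law gives probability at least $1/2$ to the event

$$F'>\Phi'(t)-r,\qquad\sum_{i\in\Lambda}\gamma_i\varepsilon_i<\Phi'(t)+r .$$

Changing back to $\mathsf P$ and using (15), we obtain

$$\mathsf E\,e_\theta(F'-z)\ge\tfrac12e^{\Phi(t)-tz-2tr}\ge\tfrac12e^{ty}\,\mathsf Ee^{t(F-z)}\ge\tfrac12e^{\theta y}\,\mathsf P(F\ge z).\qquad\square$$

**Contours.** Fix a compact cube $Q_0\subset\mathbb R^d_+$ on which $f\ge\frac34\|f\|_\infty$. Let $Q\subset Q_0$ be a cube made of $L^d$ cells, whose side is at least half that of $Q_0$, with $L$ divisible by $m$. The constants $\delta\in(0,1/2)$ and $m\in\mathbb N$ will be chosen below. Near $Q$ we have $g^\sigma=K_a*\sigma$.

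For $\sigma\in\mathscr S$ let $Z=\{y\in Q:|g^\sigma(y)|\le1-\delta\}$. A cell of $Q$ is *bad* if it meets $Z$. Two cells are *linked* if their distance is less than $4a$, so each cell is linked to at most $9^d$ cells. The linked components of the set of bad cells are the *clusters* of $\sigma$.

Let $\Gamma$ be a union of clusters, and let $Z_\Gamma$ be the part of $Z$ in its cells. Put $U=\{y\in Q:\operatorname{dist}(y,Z_\Gamma)<4a\}$. Then $U\cap Z=Z_\Gamma$, and no cell of $Q$ outside $\Gamma$ meets $Z_\Gamma$. There are locally constant functions

$$s:U\to\{\pm1\},\quad\eta:Q\setminus Z_\Gamma\to\{\pm1\}\qquad\text{with}\qquad\operatorname{sgn}g^\sigma=s\eta\ \text{ on }U\setminus Z_\Gamma. \tag{16}$$

To see this, glue $U\times\{\pm1\}$ to $(Q\setminus Z_\Gamma)\times\{\pm1\}$ by multiplication by $\operatorname{sgn}g^\sigma$. The result is a two-sheeted covering of $Q$. Since $Q$ is simply connected, the covering has a continuous section, and $s$ and $\eta$ are its expressions in the two charts.

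**Lemma 11** There are $b>0$ and $C_2\ge1$, depending only on $d$, $K$ and $\delta$, with the following property. If $\theta^2N\ge C_2$, then for every set $\Gamma$ of at least $C_2L^{d-1}$ cells of $Q$,

$$\widehat{\mathsf P}(\Gamma\text{ is a union of clusters of }\sigma_\varepsilon)\le\exp\{(C_2-\tfrac14b\theta^2N)|\Gamma|\}.$$

**Proof** Let $\Gamma$ be a union of clusters of $\sigma$, and choose $s$ and $\eta$ as in (16). Define $\sigma'=s$ at the points of $Q$ at distance less than $2a$ from $Z_\Gamma$. Define $\sigma'=\eta\sigma$ on the rest of $Q$, and $\sigma'=\sigma$ outside $Q$.

Let $y$ lie in a cell of $Q$ not touching $\partial Q$. The open cube $V$ with centre $y$ and radius $a$ then lies in $Q$. There are three cases.

- If $\operatorname{dist}(y,Z_\Gamma)\le a$, then $\sigma'=s$ is constant on $V$, so $|g^{\sigma'}(y)|=1$.
- If $a<\operatorname{dist}(y,Z_\Gamma)<3a$, then $V\subset U\setminus Z_\Gamma$. On $V$ the functions $s$ and $\eta$ are constant and $s\sigma'\ge s\eta\sigma$. As $K\ge0$, we get $sg^{\sigma'}(y)\ge s\eta g^\sigma(y)=|g^\sigma(y)|$.
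- If $\operatorname{dist}(y,Z_\Gamma)\ge3a$, then $g^{\sigma'}(y)=\eta(y)g^\sigma(y)$.

In all three cases $|g^{\sigma'}(y)|\ge|g^\sigma(y)|$.

Let $\Lambda$ index the points in the cells of $Q$ linked to a cell of $\Gamma$, and in all cells touching $\partial Q$. For large $C_2$, the number $q$ of these cells satisfies $|\Gamma|\le q\le(9^d+1)|\Gamma|$. The first condition in (12) holds with $\eta_i=\eta(Y_i)$ for $Y_i\in Q$ and $\eta_i=1$ otherwise.

The function $\eta$ is constant on each cell of $Q$ outside $\Gamma$, and it takes the same value on two such cells if they touch. Its values on these cells are therefore determined by those on the cells touching $\Gamma$. So there are at most $2^{3^d|\Gamma|}$ possible vectors $(\eta_i)$.

Translation is continuous in $L_1$, so the functions $g^\sigma(a\,\cdot)$ have a common modulus of continuity depending only on $K$. By the Arzelà–Ascoli theorem, their restrictions to one cell fall into at most $C(\tau)$ classes of uniform diameter at most $\tau$. Classify $\sigma$ by the vector $(\eta_i)$ and by the classes of $g^\sigma$ and $g^{\sigma'}$ on each of the $q$ cells. This produces at most $2^{3^d|\Gamma|}C(\tau)^{2q}$ families $\Sigma$. In each family choose a member $\sigma_0$ and set

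$$\zeta_i=0,\qquad\rho_i=\min(1,|g_i^{\sigma_0}|+\tau),\qquad\gamma_i=\operatorname{sgn}(g_i^{\sigma_0'})\,\big(|g_i^{\sigma_0'}|-\tau\big)_+ .$$

Then (12) holds throughout $\Sigma$.

It remains to check (13). Choose $p$ so that every $g^\sigma$ oscillates by at most $\delta/2$ on cubes of side $a/p$. Each cell of $\Gamma$ not touching $\partial Q$ contains a grid cube of side $a/p$ which meets the set $Z_\Gamma$ of $\sigma_0$. On this cube $|g^{\sigma_0}|\le1-\delta/2$ and $|g^{\sigma_0'}|=1$. By regularity, it holds at least $N/(2p^d)$ points. By (11), the sum in (13) is therefore at least

$$\frac{\delta N}{8p^d}\big(|\Gamma|-CL^{d-1}\big)-CNL^{d-1}-4\tau qN .$$

For small $\tau$ and large $C_2$, this is at least $bqN$ with $b=b(d,K,\delta)>0$. Apply Lemma 10 to each family, add the bounds, and enlarge $C_2$ if necessary. □

**Proof of Lemma 9** *Step 1: sizes of clusters.* First let $d\ge2$. Put $k^*=\lceil\ln L\rceil$, and let $\Gamma_k$ be the union of the clusters of $\sigma_\varepsilon$ with at least $k$ cells.

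We count the sets of $j$ cells whose linked components all have at least $k$ cells, by choosing a root, a size and a shape for each component. For any $x\in(0,1]$, their number is at most

$$C^j\sum_{i\le j/k}\binom{L^d}i\le C^jx^{-j/k}e^{xL^d}.$$

For $x=\delta e^{-k}$ and $j\ge\delta e^{-k}L^d$, this is at most $(C/\delta)^j$. Take $\beta_+$ so large that Lemma 11 applies and bounds the total probability of these sets by $e^{-j}$, whenever also $j\ge C_2L^{d-1}$. Since $k^*\sum_{j\ge L^{d-1}}e^{-j}\to0$, with $\widehat{\mathsf P}$-probability tending to one

$$|\Gamma_k|\le\max(C_2L^{d-1},\ \delta e^{-k}L^d)\quad\text{for }1\le k\le k^*. \tag{17}$$

Call a cluster *large* if it has at least $k^*$ cells, and *small* otherwise. On the event (17), the large clusters have at most $C_2L^{d-1}$ cells in all. A cluster of $k$ cells lies in a box of cells of $Q$ whose sides are at most $4ka$. The boxes of the small clusters therefore contain at most

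$$\sum_{k<k^*}(4k)^d\big(C_2L^{d-1}+\delta e^{-k}L^d\big)\le C_d\,\delta L^d$$

cells, where $C_d$ depends only on $d$.

For $d=1$, call every cluster large. There are at most $L^j$ sets of $j$ cells, and $L=O(1/a)$. Choose $\beta'_+$ so that $b\theta^2N/4\ge2\ln(1/a)$. By Lemma 11, there are at most $C_2$ bad cells with probability tending to one. Thus the bounds on large clusters and on boxes hold in every dimension.

*Step 2: removal of the small clusters.* Work on the event just described. Apply (16) to each small cluster separately, obtaining $Z_j,U_j,s_j,\eta_j$. The complement in $Q$ of the box of this cluster is connected, because $d\ge2$ and $4k^*<L$. Changing the signs of both $s_j$ and $\eta_j$ if necessary, we may assume that $\eta_j=1$ there.

On $Q\setminus Z$ put $\chi=\operatorname{sgn}g^{\sigma_\varepsilon}\prod_j\eta_j$. On $U_j\setminus Z_j$ this equals $s_j\prod_{k\ne j}\eta_k$, which is locally constant on all of $U_j$. So $\chi$ extends to a locally constant function across every $Z_j$. It is therefore constant on each cell outside the large clusters, and it agrees on two such cells if they touch.

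Give the cells of the large clusters the value $+1$. Every cell of $Q$ now has a sign, and at most $2dC_2L^{d-1}$ faces separate cells of opposite signs. Call these faces *discordant*.

Divide $Q$ into $m^d$ cubes $B$ with $M=L/m$ cells along each side, and let $\zeta_B$ be a majority sign in $B$. Join each ordered pair of cells of $B$ by the path that corrects the coordinates in turn. A face is crossed by at most $M^{d+1}/2$ such paths. Each path from a minority cell to one of the at least $M^d/2$ majority cells crosses a discordant face. Hence the total number of minority cells is at most $M\cdot2dC_2L^{d-1}$. This is at most $\delta L^d$ if we take $m\ge2dC_2/\delta$.

Let $E$ consist of the minority cells, the large clusters and the boxes of the small clusters. It has at most $(C_d+2)\delta L^d$ cells, and

$$|g^{\sigma_\varepsilon}-\zeta_B|\le\delta\ \text{ on }B\setminus E,\quad\text{for every }B. \tag{18}$$

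*Step 3: return to the sample.* Fix the signs $(\zeta_B)$ and a set $E$ of the above size; there are at most $4^{L^d}$ choices. Let $\Sigma$ consist of the $\sigma$ satisfying (18), and let $\Lambda$ index the points in the $q=(L+2)^d$ cells touching $Q$. We apply Lemma 10 with the following data.

- $\sigma'=1$ on $Q$ and $\sigma'=\sigma$ elsewhere, and $\eta_i=1$.
- $\gamma_i=1$ for points in cells of $Q$ not touching $\partial Q$, and $\gamma_i=0$ otherwise.
- $\zeta_i=\zeta_B$ for $Y_i\in B$, and $\zeta_i=0$ outside $Q$.
- $\rho_i=\delta$ for $Y_i\in Q\setminus E$, and $\rho_i=2$ otherwise.

Then (12) holds. By (11) and regularity, the sum in (13) is at least

$$\tfrac14N(L-2)^d-2\delta Nq-5N\big[(C_d+2)\delta L^d+q-L^d\big]\ \ge\ qN/8,$$

provided that $\delta=\delta(d)$ is small. This fixes $\delta$, and with it $b$, $C_2$ and $m$.

Lemma 10, with $1/8$ in place of $b$, bounds the probability that $\sigma_\varepsilon\in\Sigma$ and $\sum_B\zeta_BS_B\le\theta qN/32$ by $8e^{-\theta^2Nq/32}$. For large $\beta_+$, or for $d=1$, the sum of these bounds over all choices tends to $0$. Finally, $S_B=n[\mu_n(B)-\mu_n(-B)]$, so $\sum_B\zeta_BS_B\le m^dnM_n$. With probability tending to one, therefore,

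$$M_n\ge\frac{\theta NL^d}{32\,m^dn}=\frac{\theta\|f\|_\infty(La)^d}{16\,m^d}\ge c_*\sqrt{\ell/n}.\qquad\square$$

## §4. Proof of Theorem 4

On the line the tilted signs form a Markov chain, and a Doeblin-type minorization takes the place of Lemma 8.

**Proof of Theorem 4(i)** Only the inequality $\alpha\ge e^{-\ell}$ is used. Group the cells into consecutive blocks of two, and let $\varepsilon^j$ be the vector of signs in block $j$. Each $H_I$ depends on at most three consecutive cells, hence on two adjacent blocks. So $(\varepsilon^j)$ is a Markov chain under $\mathsf P_{t,v}$. Let $t\ge0$, and let $A$ denote quantities of the form $\exp\{C(1+t^2N)\}$.

Let $\bar\varepsilon=\mathsf E_{0,v}\varepsilon$ and $V_j=H((\varepsilon-\bar\varepsilon)_{\Lambda_j})$, where $\Lambda_j$ indexes the points in block $j$. Replacing $\varepsilon^j$ by its mean changes $H$ by at most $V_j$. It turns $H$ into a function of the blocks left of $j$ plus a function of the blocks right of $j$. By (3), (4) and Jensen's inequality,

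$$\mathsf E_{0,v}e^{2tV_j}\le A,\qquad\mathsf E_{0,v}e^{-tV_j}\ge A^{-1}. \tag{19}$$

Integrate out $\varepsilon^j$. By (19), the joint law under $\mathsf P_{t,v}$ of the left and right blocks has a density between $A^{-1}$ and $A$ with respect to a product probability. It therefore dominates $A^{-3}$ times the product of its marginals. So the correlation between a function of the left blocks and a function of the right blocks has modulus at most $1-A^{-3}$.

By the Markov property, this bound becomes $(1-A^{-3})^k$ across $2k-1$ blocks. If $W_j$ is a function of $(\varepsilon^j,\varepsilon^{j+1})$, it follows that

$$\operatorname{Var}_{t,v}\sum_jW_j\le CA^3\sum_j\operatorname{Var}_{t,v}W_j .$$

The density of the law of $(\varepsilon^j,\varepsilon^{j+1})$ with respect to $\mathsf P_{0,v}$ is at most $e^{t(V_j+V_{j+1})}/\mathsf E_{0,v}e^{-t(V_j+V_{j+1})}$. By (19) and the Cauchy–Schwarz inequality,

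$$\operatorname{Var}_{t,v}W_j\le A\,\big[\mathsf E_{0,v}(W_j-\mathsf E_{0,v}W_j)^4\big]^{1/2}.$$

The fourth moments are bounded by means of (3). We obtain $\operatorname{Var}_{t,v}H\le An$ and $\operatorname{Var}_{t,v}\langle w,\varepsilon\rangle\le A|w|^2$ for all $v$ and $w$. As $\mathsf E_{t,0}\varepsilon=0$, this gives

$$\operatorname{Var}_{t,0}H\le An,\qquad\mathsf E_{t,0}e^{\langle v,\varepsilon\rangle}\le e^{A|v|^2}. \tag{20}$$

Put

$$\bar\ell=\frac{\beta'_-\ln(1/a)}{a\|f\|_\infty}\ge\ell,\qquad\bar\theta=12\sqrt{\bar\ell/n},\qquad D=a^{-1/10}.$$

Then $\bar\theta\to0$ by (A3), and $\bar\theta^2N=288\,\beta'_-\ln(1/a)$. Choose $\beta'_-$ so small that, for large $n$, (20) holds with $D$ in place of $A$ for all $t\le\bar\theta$.

Use Jensen's inequality, (6) with $\Delta=\Delta_0$, and the bound $\ln\cosh t\ge t^2/3$ on $[0,1]$. They give

$$\Psi'(\bar\theta)\ge\frac{\Psi(\bar\theta)}{\bar\theta}\ge\mathsf EH+\frac{n\bar\theta}6-O\big(\sqrt{n/a}\big)=\mathsf EH+(2-o(1))\sqrt{n\bar\ell}.$$

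On the other hand, $u\le\mathsf EH+\sqrt{2n\bar\ell}$ by (3). So there is a least $\theta\in[0,\bar\theta]$ with $\Psi'(\theta)\ge u+2\sqrt{Dn}$, and equality holds if $\theta>0$. By Chebyshev's inequality,

$$J_0=\mathsf E_{\theta,0}\varphi_\theta(H)\ge\tfrac34e^{-4\theta\sqrt{Dn}}\ge\tfrac34e^{-48\sqrt{D\bar\ell}}.$$

Since $\widehat{\mathsf P}\le\mathsf P_{\theta,0}/J_0$, (20) and (5) yield

$$\widehat{\mathsf P}(\sqrt nM_n>a^{-1/3})\le C\exp\big\{O\big(a^{-11/20}\sqrt{\ln(1/a)}\big)-ca^{-17/30}\big\}\to0. \tag{21}$$

For the indices $n$ with $\beta>\beta_-$ we have $a^{-1}\le\|f\|_\infty\ell/\beta_-$, and (21) gives the assertion. For the other indices, use Lemma 7, (5) and $\ell\ge1$. □

**Proof of Theorem 4(ii)** The lower bound is Lemma 9 with $d=1$. The proof of the upper bound in §3 holds in every dimension. □

## §5. Proof of Corollary 5

The event $R_n$ is no longer independent of the design, so we check that conditioning preserves what §§2–4 require. Let $\mathsf P$ again denote the law of the whole sample, and put $u=nt_n/2$ and $\alpha(Y)=\mathsf P(R_n\mid Y)$.

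Only $O(n)$ cubes of each grid meet the support of $f$. By Bernstein's inequality, the probability given $R_n$ that a histogram deviates from $2f$ by a fixed amount is $O(ne^{\ell-c'na^d})$, which tends to $0$. Also, with $\ell'=\ell+a^{-d/2}$,

$$\mathsf P\big(\alpha(Y)<e^{-\ell'}\mid R_n\big)\le e^{\ell-\ell'}\to0 .$$

By a diagonal argument, there are sets $\mathscr Y_n$ of designs with $\mathsf P(Y\in\mathscr Y_n\mid R_n)\to1$, such that every sequence chosen from them is regular and has $\alpha(Y)\ge e^{-\ell'}$. A limit statement valid for every such sequence holds uniformly over $\mathscr Y_n$.

Replacing $\ell$ by $\ell'$ changes $\beta$ by $o(1)$. After halving $\beta_-$ and $\beta'_-$, Lemma 7 and (21) therefore give Theorem 1 and Theorem 4(i) as before. Under the hypotheses of Theorem 2 or Theorem 4(ii) we have $\ell'\le2\ell$, which gives the upper bound in (2).

For the lower bound, take $\sigma\equiv1$. With probability tending to one, $g_i^\sigma=1$ for at least $n/2$ indices. The remaining terms of $\sum_i\varepsilon_ig_i^\sigma$ have a symmetric sum. The usual lower bound for binomial tails then gives $\mathsf P(H>u)\ge ce^{-Cu^2/n}$ if $0\le u\le n/8$. As $\ell\to\infty$ and $\ell\le n$, we get $u\ge c\sqrt{n\ell}$ in all cases.

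By (4) and the compactness of the support, $\mathsf E[H\mid Y]\le C_f\sqrt{n/a^d}$, where $C_f$ depends only on $f$ and $K$. This is at most $u/2$ once $\beta$ exceeds a constant depending on $f$ and $K$. Then (3) gives

$$\alpha(Y)\le e^{-u^2/(8n)}\le e^{-c\ell}.$$

Lemma 9, applied with $c\ell$ in place of $\ell$, completes the proof. □
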